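# Frequency Control and Power Sharing in Combined Heat and Power Networks with Demand-Driven Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primary frequency control by a heat pump in a district heating system whose consumers adjust their own mass flows and whose sources share a supply temperature. Under sector bounds on the consumers and a bound on the heat losses, we prove a global dissipation inequality with an explicit constant that is independent of the number and volumes of the pipes. It holds for radial networks with unequal consumers, and for lossless meshed networks with a common equilibrium return temperature. Supply temperature feedback above an explicit proportional gain then gives convergence to optimal power sharing, provided the line angles stay within their security limits. For lossless radial networks this gain is sharp in the limit of small flow headroom. We also determine exactly which constant-demand consumers with nonincreasing return temperature allow average temperature control to be locally stable on all lossless radial networks with equal supply and return volumes. For identical consumers, the return temperature may fall by at most one third of a degree per degree of supply temperature.

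## I. Introduction

A large heat pump can change its electrical demand within seconds, and the water in a district heating system can absorb the resulting heat imbalance. To use this for frequency control, one needs stability guarantees that do not have to be recomputed whenever the heating network grows.

Qin and Lestas [1], [2] gave such a guarantee. Their heat sources respond to the average temperature of the network, which yields local stability and optimal power sharing for general topologies. Yi and Lestas [3] added secondary control and loop shaping, and Krishna and Schiffer [4] had earlier studied local temperature feedback. These analyses take the mass flows to be constant.

In many networks, however, the consumers set the flows. When hotter water reaches a substation, its valve closes and its return temperature changes. This immediately alters the transport times, heat losses and mixing ratios in the pipes that serve it. The heating system becomes a nonlinear feedback system, and frequency support excites this feedback because it works by moving the temperature.

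Several results cover parts of this setting. Quadratic storage functions for the thermal dynamics are given in [5], [6], and passivity conditions with constant delays in [7]. The variable-flow controllers of [8] regulate the producers to temperature setpoints, so their power is not dictated by a grid. Friedrich et al. [9] showed by linearization that consumer flow control and transport delay can destabilize a system with two suppliers. We know of no earlier stability theorem for the combined network with demand-driven flows.

This paper makes three contributions.

1. We bound the shortage of passivity of the nonlinear heating system, globally and uniformly in its size (Theorem 5). We assume sector-bounded consumers and bounded losses. The network must either merge its supply streams in fixed proportions, as every radial network does, or be lossless with a common equilibrium return temperature.
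2. Under these assumptions, the supply temperature can replace the average temperature in both heat pump modes of [1], if the proportional gain exceeds an explicit value (Theorem 6). In the first mode the initial state of the heating system is arbitrary. Proposition 7 shows that the gain is asymptotically sharp for lossless networks, and that no size-independent gain covers all meshed networks.
3. We find the exact range of validity of average temperature control on lossless radial networks with equal supply and return volumes, for constant-demand consumers with nonincreasing return temperature (Theorem 8). Outside this range, some network has an unstable mode that neither the frequency nor the average temperature reveals.

The main new tool is a storage function built from large deviation rate functions. Its analysis adapts the entropy method for concentration of measure [10, Ch. 8]. The electrical energy function is standard [11], as is the idea of treating long delays as independent phases [12].

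Sections II and III set up the model. Sections IV and V treat stability and power sharing, and Section VI treats more general sources. Section VII gives examples and Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

A star denotes an equilibrium value and a tilde the deviation from it. Temperatures are measured from the ground temperature, and the volumetric heat capacity of water is one.

The power network is a connected, arbitrarily oriented graph $(N_e,E_e)$ with lossless lines and constant voltage magnitudes.

The nodes of the heating network are a plant $0$, a finite set $N_h$ of pipe cells, and a finite set $C$ of consumers. Cell $v$ holds a volume $V_v>0$ of supply water and a volume $W_v>0$ of return water. A long pipe is a chain of cells.

Supply water passes from $v\in\{0\}\cup N_h$ to $w\in N_h\cup C$ at rate $q_{vw}\ge0$, and return water passes from $w$ to $v$ at the same rate. Each consumer is fed by one cell. Mass is conserved and $q_v$ denotes the flow through node $v$, so that $q_0=\sum_{c\in C}q_c$.

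The network is *radial* if its pipes form a tree rooted at the plant. It is *mirrored* if $V_v=W_v$ for every cell.

## III. Model Formulation

### A. Electric power system

As in [1], the frequency deviations $\omega_j$ and the differences $\eta_{ij}$ of the bus angles satisfy

$$
\begin{aligned}
M_j\dot\omega_j&=p_j^G-p_j^L-p_j^P-D_j\omega_j+\sum_{i:\,i\to j}p_{ij}-\sum_{i:\,j\to i}p_{ji},\\
\dot\eta_{ij}&=\omega_i-\omega_j,\qquad p_{ij}=B_{ij}\sin\eta_{ij}-p_{ij}^{\rm nom},
\end{aligned}\tag{1}
$$

with $M_j,D_j,B_{ij}>0$. Here $p_j^G$ is the deviation in generation and $p_j^L$ is a constant load step. The term $p_j^P$ equals the deviation $p^P$ of the heat pump demand at its bus, and is zero elsewhere.

### B. Heating system

Let $T_v$ and $R_v$ be the supply and return temperatures, and let $T_c$ be the supply temperature of the cell that feeds consumer $c$. With total heat input $h$ and plant volume $V_0>0$,

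$$
\begin{aligned}
V_0\dot T_0&=h-q_0(T_0-R_0),\qquad R_0:=\frac1{q_0}\sum_wq_{0w}R_w,\\
V_v\dot T_v&=\sum_wq_{wv}(T_w-T_v)-K_vT_v,&&v\in N_h,\\
W_v\dot R_v&=\sum_wq_{vw}(R_w-R_v)-L_vR_v,&&v\in N_h,\\
q_c&=q_c(T_c)>0,\qquad R_c=r_c(T_c),&&c\in C.
\end{aligned}\tag{2}
$$

The network is *lossless* if the loss coefficients $K_v,L_v\ge0$ all vanish. The characteristics $q_c(\cdot)$ and $r_c(\cdot)$ are locally Lipschitz.

In a radial network the consumer flows determine all pipe flows. In a meshed network the pipe flows may be any locally Lipschitz functions of the state that conserve mass. In particular, they may reverse.

**Remark 1.** Sources at several sites are covered when their pumps keep the outlet temperatures equal. Their energy balances then add up to the first line of (2), and the flows $q_{0w}$ describe how the sites divide the total flow.

### C. Generation control

The generators and the conventional heat sources, of which there is at least one, follow

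$$
\dot p_j^G=-p_j^G-\frac{\omega_j}{Q_{e,j}},\qquad
\dot\xi_j=-\xi_j-\frac{y}{Q_{h,j}},\qquad
h_j^G=(1-\mu)\xi_j-\frac{\mu y}{Q_{h,j}}.\tag{3}
$$

The constants $Q_{e,j},Q_{h,j}>0$ are cost coefficients, and $\mu\in[0,1)$ is the part of the heat response that acts without lag. The *proportional gain* is $k=\mu\sum_jQ_{h,j}^{-1}$.

*Supply temperature control* uses the signal $y=T_0-T^{\rm nom}$. *Average temperature control* uses $y=\bar T-T^{\rm nom}$, where

$$
\bar T=\frac1{\mathcal V}\Big(V_0T_0+\sum_{v\in N_h}(V_vT_v+W_vR_v)\Big)
$$

and $\mathcal V$ is the total volume. The scheme of [1] is average temperature control with $\mu=0$.

### D. Heat pump

There is one heat pump, with constant coefficient of performance $C_o>0$. Thus $h=h^{\rm nom}+\sum_jh_j^G+C_op^P$. We use the two modes of [1].

- **Mode 1.** The heat pump is a load at a bus $P$, with $p^P=a\omega_P$ and $a>0$.
- **Mode 2.** Its converter is an additional bus $P$ without inertia or damping. It sets $\omega_P=my$ with $m>0$, and $p^P$ is the net line flow into $P$.

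## IV. Stability of the Combined Heat and Power Network

**Assumption 2.** The closed loop has an equilibrium with $|\eta_{ij}^*|<\pi/2$, nonnegative temperatures and $\Delta:=T_0^*-R_0^*>0$. At this equilibrium every cell carries flow and the supply flows contain no directed cycle.

### A. Supply temperature control

**Assumption 3.** There are constants $b,\ell\ge0$ and $\Lambda\ge1$ such that, for all consumers $c$ and all $T$,

$$
|r_c(T)-R_c^*|\le b|T-T_c^*|,\qquad
\Big|\frac{q_c^*}{q_c(T)}-1\Big|\le\ell|T-T_c^*|,\qquad
q_c(T)\le\Lambda q_c^*.
$$

The main example is a consumer that draws a constant power $q_c(T)(T-r_c(T))$ until its valve saturates at $\Lambda q_c^*$. For such consumers the first bound implies the second, with $\ell=(1+b)/\min_c(T_c^*-R_c^*)$.

**Assumption 4.** One of the following holds.

(a) Supply streams merge in fixed proportions, that is, $q_{vw}=\alpha_{vw}q_w$ with constant $\alpha_{vw}$. Every radial network has this property.

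(b) The network is lossless and all $R_c^*$ are equal.

The equilibrium temperature drops in cell $v$ are $\delta_v=K_vT_v^*/q_v^*$ and $\varepsilon_v=L_vR_v^*/q_v^*$. Let $\delta$ and $\varepsilon$ be their largest sums along an equilibrium flow path from the plant to a consumer. For $\ell\delta<1$, define

$$
\rho=\max_cR_c^*-\min_cR_c^*+\varepsilon,\qquad
\gamma=\frac{b+\ell\big(\varepsilon+\sqrt{\Delta^2+\Lambda^2\rho^2/4}\,\big)}{1-\ell\delta}.\tag{4}
$$

These constants involve neither the volumes nor the numbers of cells, junctions and consumers.

**Theorem 5 (Global dissipativity).** *Let Assumptions 2–4 hold with $\ell\delta<1$, and let $\gamma'>\gamma$. There are a constant $c_0>0$ and a smooth, radially unbounded function $S$ of the temperatures, positive definite about the equilibrium, such that*

$$
\dot S\le\tilde T_0\tilde h+(\gamma'-1)q_0\tilde T_0^2-c_0\sum_cq_c\tilde T_c^2\tag{5}
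$$

*along (2), for all temperatures and every input $h$.*

We combine $S$ with the energy of the remaining components by setting

$$
\begin{aligned}
U_e&=\tfrac12\sum_jM_j\tilde\omega_j^2+\tfrac12\sum_jQ_{e,j}(\tilde p_j^G)^2+\sum_{(i,j)}B_{ij}\int_{\eta_{ij}^*}^{\eta_{ij}}(\sin\phi-\sin\eta_{ij}^*)\,d\phi,\\
U_h&=S+\tfrac12(1-\mu)\sum_jQ_{h,j}\tilde\xi_j^2.
\end{aligned}
$$

Let $c_e>0$ be the smallest value that a single line term of $U_e$ takes at $\eta_{ij}=\pm\pi/2$.

**Theorem 6 (Stability).** *Consider supply temperature control in either mode. Let Assumptions 2–4 hold with $\ell\delta<1$, and let*

$$
k>\Lambda q_0^*\max\{\gamma-1,0\}.\tag{6}
$$

*Take $S$ from Theorem 5 with $\max\{\gamma,1\}<\gamma'<1+k/(\Lambda q_0^*)$.*

*(i) The equilibrium is Lyapunov stable.*

*(ii) Every solution that keeps all $|\eta_{ij}|\le\pi/2$ is bounded. Its angles, frequencies, source powers and temperatures $T_0,T_c$ converge to their equilibrium values. All other temperatures converge too if the pipe flows tend to their equilibrium values, which is automatic under Assumption 4(a).*

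*(iii) A solution with all $|\eta_{ij}(0)|<\pi/2$ satisfies the hypothesis of (ii) if $U_e(0)<c_e$ in Mode 1, or if $U_e(0)+(m/C_o)U_h(0)<c_e$ in Mode 2.*

In Mode 1 there is therefore no restriction on the initial state of the heating system.

Two cases give $\gamma=1$, so that every $k>0$ suffices. One is the constant-flow, constant-demand model, where $\ell=0$ and $b=1$. The other is a lossless network of any topology whose consumers draw constant power up to valve saturation and share a fixed return temperature.

**Proposition 7 (Sharpness).** *Fix the power network, the mode, the supply temperature controllers and numbers $b\ge0$, $\ell>0$, $\Delta>\rho\ge0$, $\Lambda>1$, $q_0^*>0$. In each of the following cases there is a lossless heating network that satisfies Assumptions 2 and 3 with these numbers and has an unstable equilibrium.*

*(i) The gain satisfies $k<q_0^*\big(b+\ell\sqrt{\Delta^2+\rho^2/4}-1\big)$. The network can then be taken radial.*

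*(ii) The gain is arbitrary and $\rho>0$. The network is then meshed.*

By (i), the threshold (6) is sharp for lossless networks as $\Lambda\downarrow1$. By (ii), Assumption 4 cannot simply be omitted.

### B. Average temperature control

In this subsection the network is lossless. Near the equilibrium, each consumer draws a constant power and has a continuously differentiable, nonincreasing return characteristic. Its *type* is the pair $(\Delta_c,\beta_c)$, where

$$
\Delta_c=T_c^*-R_c^*>0,\qquad\beta_c=-r_c'(T_c^*)\ge0.
$$

Its flow sensitivity is $g_c:=-q_c'(T_c^*)/q_c^*=(1+\beta_c)/\Delta_c$.

We call a nonempty set of types *admissible* if average temperature control makes the equilibrium of Assumption 2 locally asymptotically stable on every lossless, mirrored, radial network with consumers of these types. The volumes and the consumer sizes are arbitrary.

**Theorem 8 (Admissible consumers).** *In either mode, a set of types is admissible if and only if there are constants $\Delta^\circ\in\mathbb R$ and $\sigma\ge0$ such that all its types satisfy*

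$$
\Delta_c=\Delta^\circ+\sigma g_c,\qquad3\beta_c+\sigma g_c^2\le1.\tag{7}
$$

*If (7) holds with $\sigma=0$, local asymptotic stability also holds on all lossless mirrored meshed networks.*

**Corollary 9 (One-third rule).** *Types with a common $\Delta_c$ form an admissible set exactly when all $\beta_c\le1/3$. In any admissible set, the ratio of two values of $\Delta_c$ is at most $(20-4\sqrt7)/9<1.047$.*

**Remark 10.** The unstable modes found in the proof leave $\bar T$ and all electrical variables unchanged. Smooth feedback from these signals to the source powers therefore cannot remove them. The examples use long pipes of selected lengths. They rule out a guarantee for all networks, but do not show that a typical network is unstable.

## V. Power Sharing in the Combined Heat and Power Network

The optimality argument of [1] needs only a signal common to the heat sources, so it carries over. Let $p_j^U=D_j\omega_j$. Let $h^L=q_0^*\Delta-h^{\rm nom}$ be the equilibrium deviation of the heat drawn by the network, including losses.

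**Proposition 11 (Optimality).** *For either signal, the equilibrium powers in Mode 2 minimize*

$$
\tfrac12\sum_jQ_{e,j}(p_j^G)^2+\tfrac12\sum_j\frac{(p_j^U)^2}{D_j}+\frac m{2C_o}\sum_jQ_{h,j}(h_j^G)^2
$$

*subject to*

$$
\sum_jp_j^G=\sum_j(p_j^L+p_j^U)+p^P,\qquad\sum_jh_j^G+C_op^P=h^L.
$$

*In Mode 1, the electrical powers minimize the first two terms plus $(p^P)^2/(2a)$ under the first constraint. Given this $p^P$, the heat powers minimize $\sum_jQ_{h,j}(h_j^G)^2$ under the second.*

The solutions in Theorem 6 thus reach the optimal allocation of $h^L$ without knowledge of the loads. The losses contained in $h^L$ are not themselves optimized.

## VI. General Generation Dynamics

### A. Passive sources

**Corollary 12.** *Replace (3) by locally Lipschitz systems whose equilibria are asymptotically stable under the constant inputs $\omega_j^*$ and $y^*$. Suppose they have $C^1$ storage functions with strict local minima at these equilibria. Suppose also that the derivatives of these functions are locally at most $-\tilde\omega_j\tilde p_j^G$ and $-\tilde y\tilde h_j^G-k_j\tilde y^2$, respectively. If the hypotheses of Theorem 6 hold with $k=\sum_jk_j$, the equilibrium is stable and nearby solutions converge as in Theorem 6(ii).*

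### B. Sources with lag

In Mode 1, a small-gain condition can replace both passivity and the instantaneous response.

**Proposition 13.** *Consider supply temperature control in Mode 1, under Assumptions 2–4 with $\ell\delta<1$. Let the heat sources be exponentially stable linear systems with $\sum_jh_j^G=-G(s)y$. Suppose that $\Phi(s)=(V_0s+G(s))^{-1}$ is stable and*

$$
\Lambda q_0^*(1+\gamma)\|\Phi\|_\infty<1.
$$

*Then parts (ii) and (iii) of Theorem 6 hold.*

The first-order sources of [1] have $G(s)=\bar k/(1+s)$ with $\bar k=\sum_jQ_{h,j}^{-1}$. For them it suffices that $\bar k>\Lambda q_0^*(1+\gamma)$ and $V_0\ge(1+\sqrt2)\bar k$.

## VII. Examples

Consider any radial network of constant-power consumers with $T_c^*-R_c^*\ge30$ K, $b=0.2$ and $\Lambda=1.5$, so that $\ell=0.04$ per kelvin. Let $\Delta=40$ K, $\rho=15$ K, $\delta=2.5$ K and $\varepsilon=1$ K. Then $\gamma\approx2.11$. Condition (6) holds when $k$ is 4.2% of the equilibrium heat output per kelvin, whatever the number of consumers.

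Next consider a radiator whose output is proportional to its logarithmic mean temperature difference. Let $L$ be the logarithm of the ratio of its inlet and outlet temperatures, both measured from room temperature. Differentiation at constant output gives

$$
\beta=\frac{L-1+e^{-L}}{e^L-1-L}.
$$

For supply, return and room temperatures of 55, 30 and 20 °C, we get $\beta\approx0.43$. This ordinary operating point violates the one-third rule.

## VIII. Conclusion

With demand-driven flows, average temperature control keeps its guarantee on all lossless mirrored radial networks only for the narrow class (7), among the consumers considered. Supply temperature control gives stability and optimal sharing on radial networks of any size, with unequal sector-bounded consumers and bounded losses, once its gain exceeds (6). The same holds for the meshed networks of Assumption 4. Substation dynamics and sources with different supply temperatures remain to be treated.

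## Appendix

### A. Proof of Theorem 5

Increase $b$ and $\ell$ slightly, so that both are positive while $\ell\delta<1$ and $\gamma<\gamma'$ still hold. Write

$$
x_v=\tilde T_v,\qquad e_v=\tilde R_v,\qquad u_v=\frac{q_v^*}{q_v}-1,\qquad
A=\sum_cq_cx_c^2,\qquad\Theta=\sum_cq_cu_c^2.
$$

Assumption 3 gives $\Theta\le\ell^2A$ and $\sum_cq_ce_c^2\le b^2A$. Mass conservation gives $q_0u_0=\sum_cq_cu_c$. Since $h^*=q_0(1+u_0)\Delta$, the plant equation becomes

$$
V_0\dot x_0=\tilde h-q_0x_0+q_0\chi,\qquad\chi:=e_0+\Delta u_0.\tag{8}
$$

Steps 1–4 use Assumption 4(a), under which all $q_v$ are positive. Sums over neighbours run over the edges that carry flow.

**Step 1: pipe flows.** Start at consumer $c$ and walk upstream, moving from $w$ to $v$ with probability $\alpha_{vw}$. Let $\pi_c(v)$ be the probability of visiting $v$.

Induction on $q_v=\sum_w\alpha_{vw}q_w$ gives $q_v=\sum_c\pi_c(v)q_c$, and the same holds at equilibrium. Hence $q_vu_v=\sum_c\pi_c(v)q_cu_c$. By the Cauchy–Schwarz inequality, $q_vu_v^2\le\sum_c\pi_c(v)q_cu_c^2$.

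The sum $\sum_v\pi_c(v)\delta_v$ is the expected drop along the walk, so it is at most $\delta$. The same applies to $\varepsilon$. Therefore

$$
\sum_{v\in N_h}q_v\delta_vu_v^2\le\delta\Theta,\qquad
\sum_{v\in N_h}q_v\varepsilon_vu_v^2\le\varepsilon\Theta.\tag{9}
$$

**Step 2: the supply side.** At equilibrium, $\sum_w\alpha_{wv}T_w^*-T_v^*=\delta_v$. Also $K_vT_v^*=q_v(1+u_v)\delta_v$. It follows that

$$
V_v\dot x_v=q_v(X_v-x_v)-K_vx_v,\qquad X_v:=\sum_w\alpha_{wv}x_w-\delta_vu_v.
$$

Hence $\frac d{dt}V_vx_v^2\le q_v(X_v^2-x_v^2)$.

Set $\theta_v=\ell^{-1}-\delta+T_0^*-T_v^*$. Then $0<\theta_0\le\theta_v\le\ell^{-1}$ and $\theta_v=\sum_w\alpha_{wv}\theta_w+\delta_v$. The Cauchy–Schwarz inequality gives

$$
\frac{X_v^2}{\theta_v}\le\sum_w\alpha_{wv}\frac{x_w^2}{\theta_w}+\delta_vu_v^2.
$$

Let $S_s=\theta_0\sum_{v\in N_h}V_vx_v^2/\theta_v$. On summing over the cells, the interior terms cancel by mass conservation. With (9) we obtain

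$$
\dot S_s\le q_0x_0^2-\theta_0\ell A+\theta_0\delta\Theta\le q_0x_0^2-(1-\ell\delta)^2A.\tag{10}
$$

**Step 3: storage functions for the return side.** Put

$$
\Gamma=\sqrt{\Delta^2+\Lambda^2\rho^2/4},\qquad
\gamma_0=b+\ell(\varepsilon+\Gamma),\qquad
\kappa=\frac\Gamma{\Lambda^2\ell},\qquad
\nu=\kappa(b+\ell\varepsilon)+\frac{\rho^2}4.
$$

Let $P_{vw}=q_{vw}/q_v$ and $\varepsilon_0=0$. Starting from the consumers and ending at the plant, define

$$
\begin{aligned}
F_c(\lambda)&=\lambda R_c^*+\tfrac12\kappa b\lambda^2,\\
F_v(\lambda)&=\log\sum_wP_{vw}^*e^{F_w(\lambda)}-\varepsilon_v\lambda+\tfrac12\kappa\ell\varepsilon_v\lambda^2.
\end{aligned}
$$

For every node let $I_v(R)=\sup_\lambda\{\lambda R-F_v(\lambda)\}$.

The function $F_v$ is the cumulant generating function of a mixture of Gaussians, with one component for each path from $v$ to a consumer. A path to $c$ with total return drop $d\le\varepsilon$ contributes a component with mean $R_c^*-d$ and variance $\kappa(b+\ell d)$. These means lie in an interval of length $\rho$. The mixture has mean $R_v^*$, because $R_v^*=\sum_wP_{vw}^*R_w^*-\varepsilon_v$.

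Hoeffding's lemma [10, Lemma 2.2] states that a random variable $X$ with range of length $\rho$ satisfies $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2\rho^2/8$. Apply it to the component means. Together with Jensen's inequality, this gives

$$
\lambda R_v^*\le F_v(\lambda)\le\lambda R_v^*+\tfrac12\nu\lambda^2.
$$

Moreover $F_v''\ge\kappa b$, since $F_v-\kappa b\lambda^2/2$ is also a cumulant generating function. Thus $I_v$ is finite, smooth and convex, and

$$
I_v(R_v^*)=0,\qquad I_v(R_v)\ge\frac{e_v^2}{2\nu}.\tag{11}
$$

**Step 4: the return side.** Let $Z_v=\sum_wP_{vw}R_w-\varepsilon_v(1+u_v)$. Then $Z_0=R_0$, and each cell satisfies $W_v\dot R_v=q_v(Z_v-R_v)-L_ve_v$. Convexity and $I_v'(R_v)e_v\ge0$ imply

$$
\frac d{dt}W_vI_v(R_v)\le q_v\big(I_v(Z_v)-I_v(R_v)\big).\tag{12}
$$

Concavity of the logarithm gives

$$
\log\sum_wP_{vw}^*e^{F_w}\ge\sum_wP_{vw}\Big(F_w-\log\frac{P_{vw}}{P_{vw}^*}\Big).
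$$

Fixed merging proportions give $P_{vw}/P_{vw}^*=(1+u_v)/(1+u_w)$. Also $-\lambda u_v-\kappa\ell\lambda^2/2\le u_v^2/(2\kappa\ell)$. Insert these three facts into $\lambda Z_v-F_v(\lambda)$ and take the supremum over $\lambda$. With $J_v=I_v(R_v)-\log(1+u_v)$, the result is

$$
I_v(Z_v)-I_v(R_v)\le\sum_wP_{vw}J_w-J_v+\frac{\varepsilon_vu_v^2}{2\kappa\ell}.\tag{13}
$$

This holds for the cells and for the plant, where the left side is zero.

Multiply (13) by $q_v$ and sum. All interior terms $J_v$ cancel, which is why the final bound does not depend on the depth of the network. For $S_r=2\sum_{v\in N_h}W_vI_v(R_v)$, inequalities (9) and (12) yield

$$
\dot S_r\le2\sum_cq_cJ_c-2q_0J_0+\frac{\varepsilon\Theta}{\kappa\ell}.
$$

The numbers $1+u_c$ and their flow-weighted mean $1+u_0$ are at least $1/\Lambda$. Taylor's theorem for $-\log$ about this mean gives

$$
2q_0\log(1+u_0)-2\sum_cq_c\log(1+u_c)\le\Lambda^2(\Theta-q_0u_0^2).
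$$

Using $I_c(R_c)=e_c^2/(2\kappa b)$ and (11), we conclude that

$$
\dot S_r\le\frac{bA}\kappa+\frac{\varepsilon\Theta}{\kappa\ell}+\Lambda^2(\Theta-q_0u_0^2)-\frac{q_0e_0^2}\nu.\tag{14}
$$

**Step 5: Assumption 4(b).** Now the equilibrium supply temperatures are all equal, and so are the return temperatures. Cells without flow are stationary and can be ignored. Step 2 holds with the instantaneous ratios $q_{wv}/q_v$ in place of $\alpha_{wv}$, since all $\theta_v$ are equal and $\delta_v=0$.

All $I_v$ are the same quadratic function. Jensen's inequality therefore gives (13) with $J_v=I_v(R_v)$. This proves (14) without the term $\Lambda^2(\Theta-q_0u_0^2)$, which is nonnegative. So (10) and (14) hold in both cases.

**Step 6: conclusion.** The choice of $\kappa$ gives $\Lambda^2\ell^2=\ell\Gamma/\kappa$ and $\nu+\Delta^2/\Lambda^2=\kappa\gamma_0$. By the Cauchy–Schwarz inequality,

$$
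\chi^2\le\kappa\gamma_0\big(e_0^2/\nu+\Lambda^2u_0^2\big).
$$

Hence (14) implies $\kappa\gamma_0\dot S_r\le\gamma_0^2A-q_0\chi^2$. The function $S_n=\gamma'^2S_s+\kappa\gamma_0S_r$ then satisfies

$$
\dot S_n\le\gamma'^2q_0x_0^2-q_0\chi^2-2\gamma'c_0A,\qquad
2\gamma'c_0:=\gamma'^2(1-\ell\delta)^2-\gamma_0^2>0.\tag{15}
$$

Set $S=V_0x_0^2/2+S_n/(2\gamma')$. It is positive definite and radially unbounded by (11). Inequality (5) follows from (8), (15) and $x_0\chi\le\gamma'x_0^2/2+\chi^2/(2\gamma')$. ∎

### B. Proof of Theorem 6

Let $k_1=k-\Lambda q_0^*(\gamma'-1)>0$. Differentiate along (1) and (3), and use (5) with $q_0\le\Lambda q_0^*$. This gives

$$
\begin{aligned}
\dot U_e&=-\sum_jD_j\tilde\omega_j^2-\sum_jQ_{e,j}(\tilde p_j^G)^2-\tilde\omega_P\tilde p^P,\\
\dot U_h&\le C_ox_0\tilde p^P-k_1x_0^2-c_0A-(1-\mu)\sum_jQ_{h,j}\tilde\xi_j^2.
\end{aligned}
$$

Put $U=U_e+\lambda U_h$. In Mode 2 take $\lambda=m/C_o$, so that the heat pump terms cancel. In Mode 1 take $\lambda=2k_1/(aC_o^2)$, so that $\lambda C_oax_0\tilde\omega_P\le a\tilde\omega_P^2+\lambda k_1x_0^2/2$. In both modes,

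$$
\dot U\le-\sum_jD_j\tilde\omega_j^2-\sum_jQ_{e,j}(\tilde p_j^G)^2-\lambda\Big(\tfrac12k_1x_0^2+c_0A+(1-\mu)\sum_jQ_{h,j}\tilde\xi_j^2\Big).\tag{16}
$$

On the set where all $|\eta_{ij}|\le\pi/2$, the function $U$ is positive definite and has compact sublevel sets. This proves (i). It also shows that the solutions in (ii) exist for all time and are bounded.

Along such a solution, each term on the right of (16) is integrable and uniformly continuous. By Barbalat's lemma it tends to zero. The flows $q_c$ are bounded away from zero on bounded sets, so $x_c\to0$.

Barbalat's lemma also gives $\dot\omega_j\to0$ at every bus with inertia. By (1), the deviation of the net line inflow at these buses tends to zero. The net inflows sum to zero, so the same holds at the converter bus.

The $\tilde\eta_{ij}$ are differences of bus angle deviations, which are bounded once a reference bus is fixed. Summation by parts therefore gives $\sum_{(i,j)}\tilde p_{ij}\tilde\eta_{ij}\to0$. Since the sine is strictly increasing on $[-\pi/2,\pi/2]$, we get $\tilde\eta\to0$.

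If the pipe flows tend to their equilibrium values, the cell equations form a linear system with convergent coefficients and inputs. By Assumption 2, its limiting matrix can be ordered to be triangular with negative diagonal. Hence the cell temperatures converge, which proves (ii).

Finally, a solution can reach $|\eta_{ij}|=\pi/2$ for the first time only with $U_e\ge c_e$. This is impossible in (iii), since $U_e$ is nonincreasing in Mode 1 and $U\ge U_e$ is nonincreasing in Mode 2. ∎

### C. Linearization of lossless networks

In this part and the next two, flows without a tilde are equilibrium flows. Put

$$
\Delta_v=T_0^*-R_v^*,\qquad\zeta_v=\frac{q_v}{q_v+sV_v},\qquad\hat\zeta_v=\frac{q_v}{q_v+sW_v}.
$$

Let $g_c=-q_c'/q_c$ and $\beta_c=-r_c'$, without assuming constant demand. Let $Y(s)$ be the transfer function from $x_0$ to the deviation of $q_0(T_0-R_0)$. Linearizing (2) gives

$$
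\begin{aligned}
q_vx_v&=\zeta_v\sum_wq_{wv}x_w,\qquad\tilde q_c=-q_cg_cx_c,\qquad e_c=-\beta_cx_c,\\
q_ve_v&=\hat\zeta_v\sum_w\big(q_{vw}e_w-\tilde q_{vw}(\Delta_w-\Delta_v)\big),\\
Yx_0&=q_0x_0-\sum_w\big(q_{0w}e_w-\tilde q_{0w}\Delta_w\big).
\end{aligned}\tag{17}
$$

In a radial network, let $z_v$ and $\hat z_v$ be the products of the $\zeta$ and of the $\hat\zeta$ over the cells from the plant up to and including $v$. Each $\tilde q_{vw}$ is the sum of the downstream $\tilde q_c$. Collecting the terms of each consumer in (17) gives

$$
Y=\sum_cq_c\big(1+\beta_cz_c\hat z_c-g_cz_c(\Delta_c+N_c)\big),\qquad
N_c=\sum_v(\hat z_v-1)(\Delta_{v^+}-\Delta_v).\tag{18}
$$

The last sum runs over the cells on the path to $c$, and $v^+$ is the next node on that path.

In a meshed network with equal $\Delta_c$, the flow deviations enter (17) only through $\Delta\sum_c\tilde q_c$. Then (18) holds with $N_c=0$. Here $z_c$ and $\hat z_c$ are averages of the same products over the paths to $c$. Both averages give a path the weight $q_c^{-1}\prod_{\rm edges}q_{vw}/\prod_{\rm cells}q_v$. Thus $z_c=\hat z_c$ if the network is mirrored.

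Whenever the pipe flows are differentiable functions of the consumer flows, (17) expresses $Y$ as a real polynomial $\mathcal Y(\zeta,\hat\zeta)$, with $\mathcal Y(0,0)=q_0$.

**Lemma 14.** *Let $k\ge0$. Suppose that $\operatorname{Re}\mathcal Y<-k$ at a point with all $|\zeta_v|=|\hat\zeta_v|=1$. Then some network with the same total flow and the same proportions of consumers has $k+Y(s_0)=0$ with $\operatorname{Re}s_0>0$. It is radial if the original network is radial, and mirrored if $\zeta=\hat\zeta$.*

*Proof.* The polynomial $\lambda\mapsto\mathcal Y(\lambda\zeta,\lambda\hat\zeta)$ is nonconstant, so it is not real on any arc of the unit circle. After a small common rotation of the phases, we may therefore assume that the given value $Y_1$ is not real. Conjugate phases give $\bar Y_1$. The triangle with vertices $Y_1,\bar Y_1,q_0$ contains $-k$ in its interior.

A chain of $n$ cells with total residence time $\tau>0$ has transfer function $(1+s\tau/n)^{-n}$. At $s_0=i+1/n$ this tends to $e^{-i\tau}$. Replacing every cell by such a chain gives two networks whose values $Y(s_0)$ approximate $Y_1$ and $\bar Y_1$. A third copy with very large volumes has $Y(s_0)$ close to $q_0$.

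For large $n$, the number $-k$ is a convex combination of these three values with positive weights. Multiply the flows and volumes of each copy by its weight, and connect the copies in parallel at the plant. Their transfer functions add, so $Y(s_0)=-k$. ∎

### D. Proof of Proposition 7

Choose the nominal values so that the constructed state is an equilibrium. It suffices to find a network for which $k+Y$ has a zero $s_0$ with positive real part.

To see this, note that zeros of $V_0s+k+Y(s)+G_1(s)$ away from the poles are closed-loop eigenvalues. Here the strictly proper function $G_1$ collects the lagged source response and, in Mode 2, the grid response. Multiply all pipe volumes by $\tau$, take $V_0=\tau^2$, and replace $s$ by $s/\tau$. As $\tau\to0$, the function tends to $k+Y(s)$ uniformly near $s_0$. Hurwitz's theorem then gives an unstable eigenvalue.

In both constructions take $q_c(T)=q_c^*/\max\{1+\ell(T-T_c^*),1/\Lambda\}$. This satisfies the flow bounds of Assumption 3 and has $g_c=\ell$.

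**(i)** Let one trunk cell feed two branch cells, each with one consumer. Give the consumers equal flows, $\Delta_c=\Delta\pm\rho/2$, and affine return characteristics with $\beta_c=b$.

Take $\hat\zeta=i$ in the trunk, so that $\Delta_c+N_c=\Delta\pm i\rho/2$. Choose the branch phases so that $z_c(\Delta_c+N_c)>0$ and $z_c\hat z_c=-1$. By (18),

$$
\mathcal Y=q_0\big(1-b-\ell\sqrt{\Delta^2+\rho^2/4}\big)<-k,
$$

and Lemma 14 applies.

**(ii)** Let the plant feed cells $1,\dots,2n$ with equal flows at all times. Cell $j$ feeds one consumer through a service cell. It is also joined to cell $j+1$ by a cross flow $f_j$, which mass conservation determines. This models identical feeders joined by a pipe of negligible resistance.

Give the consumers fixed return temperatures that alternate between two values a distance $\rho$ apart. Let their equilibrium flows be $q=q_0/(2n)$, except that the first is $q-\iota$ and the last is $q+\iota$, for a small $\iota>0$. All equilibrium cross flows then equal $\iota$, and $|\Delta_{j+1}-\Delta_j|=\rho+O(\iota)$.

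Choose the supply phases so that $x_c=x_0$ for the first $n$ consumers and $x_c=-x_0$ for the others. Up to $O(\iota)x_0$, we have

$$
\tilde q_0=0,\qquad\tilde f_j=q\ell\min\{j,2n-j\}x_0.
$$

Take $\hat\zeta_j=-\operatorname{sign}(\Delta_{j+1}-\Delta_j)$ for $j<2n$. Since $\sum_j\min\{j,2n-j\}=n^2$, equations (17) give

$$
\mathcal Y=q_0(1-n\ell\rho/2)+O(\iota).
$$

This is less than $-k$ if we choose $n$ large and then $\iota$ small. Lemma 14 applies again. ∎

### E. Proofs of Theorem 8 and Corollary 9

**Reduction.** Summing (2) gives $\mathcal V\dot y=\tilde h$ near the equilibrium. So $(\eta,\omega,p^G,\xi,y)$ obeys a closed system.

The linearization of this system is Hurwitz. Indeed, in Mode 2 the argument of Part B applies with $S=\mathcal V\tilde y^2/2$ and the quadratic part of $U_e$. It gives $\tilde\xi\to0$ and $\dot\xi\to0$, and hence $\tilde y\to0$, even if $k=0$. In Mode 1 the system is triangular, and the same argument applies separately to $U_e$ and to the unforced $U_h$.

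The other eigenvalues belong to the invariant subspace on which these deviations vanish. They are the eigenvalues of (2) at constant $h$, with one zero removed. The pipe equations at fixed $T_0$ are triangular and Hurwitz. By the Schur complement formula, the eigenvalues of (2) with $\operatorname{Re}s\ge0$ are thus the zeros of $V_0s+Y(s)$, counted with multiplicity.

Let $\mathbb E$ denote the average over a consumer chosen with probability $q_c/q_0$. For mirrored networks and constant demands, (18) becomes

$$
Y/q_0=\mathbb E\big[(1-z_c)(1-\beta_cz_c)-g_cz_cN_c\big].\tag{19}
$$

**Sufficiency.** Let $\operatorname{Re}s\ge0$ and $s\ne0$, so that all $|z_v|<1$. Since $(1-z)(1-\beta z)=(1-\beta)(1-z)+\beta(1-z)^2$ and $2\operatorname{Re}(1-z)=|1-z|^2+1-|z|^2$,

$$
2\operatorname{Re}\big[(1-z)(1-\beta z)\big]\ge(1-3\beta)|1-z|^2+(1-\beta)(1-|z|^2).\tag{20}
$$

If $\sigma=0$, then $N_c=0$ and (20) gives $\operatorname{Re}Y>0$. This includes the meshed case.

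Now let $\sigma>0$ and let the network be radial. Each $\Delta_v$ is the flow-weighted mean of the downstream $\Delta_c$. Along the path to the random consumer, the $\Delta_v$ therefore form a martingale. Put

$$
a_v=\sum_w\frac{q_{vw}}{q_0}(\Delta_w-\Delta_v)^2.
$$

Orthogonality of martingale increments gives

$$
\mathbb EN_c=0,\qquad
\mathbb E[\Delta_cN_c]=\sum_{v\in N_h}(z_v-1)a_v,\qquad
\mathbb E|N_c|^2=\sum_{v\in N_h}|1-z_v|^2a_v.
$$

Since $g_c=(\Delta_c-\Delta^\circ)/\sigma$, it follows that $-2\operatorname{Re}\mathbb E[g_cN_c]\ge\mathbb E|N_c|^2/\sigma$. Hence

$$
-2\operatorname{Re}\mathbb E[g_cz_cN_c]\ge\mathbb E\Big[\frac{|N_c|^2}\sigma-2g_c|1-z_c||N_c|\Big]\ge-\sigma\,\mathbb E\big[g_c^2|1-z_c|^2\big].
$$

Together with (7), (19) and (20), this again gives $\operatorname{Re}Y>0$.

So the only zero of $V_0s+Y$ in the closed right half-plane is $s=0$. It is simple, because $Y(0)=0$ and $Y(s)>0$ for $s>0$ imply $Y'(0)\ge0$. The full linearization is therefore Hurwitz.

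**Necessity.** Suppose the set is admissible. Then (19) has nonnegative real part for all unimodular values of the $z_v$. Otherwise Lemma 14 with $k=0$ would give a zero of $Y$ with positive real part, and $V_0s+Y$ would have such a zero for small $V_0$.

We test this property on a trunk cell that feeds two branch cells.

First attach an arbitrary finite mixture of types to each branch, with equal total flows. Let $(\bar g_i,\bar\Delta_i)$ be the mean on branch $i$. Take $z=-1$ at the trunk and $z=1$ at both branches. Then

$$
\mathcal Y/q_0=\tfrac12(\bar g_1-\bar g_2)(\bar\Delta_1-\bar\Delta_2)\ge0.
$$

The convex hull of the points $(g_c,\Delta_c)$ thus contains no segment of negative slope. It has empty interior, so it lies on a line.

Next attach a single type to each branch, with flow fractions $p$ and $1-p$. Take $z=e^{i\theta}$ at the trunk, $z=e^{i\phi}$ at the first branch and $z=1$ at the second. With $d=\Delta_1-\Delta_2$,

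$$
\frac{\mathcal Y}{pq_0}=(1-e^{i\phi})(1-\beta_1e^{i\phi})+(1-p)d(1-e^{i\theta})(g_1e^{i\phi}-g_2).
$$

Let $p\to0$ and expand the real part to second order in $(\phi,\theta)$. We obtain

$$
(1-3\beta_1)\phi^2+2dg_1\phi\theta+d(g_1-g_2)\theta^2\ge0\qquad\text{for all }\phi,\theta.\tag{21}
$$

If all types have the same $\Delta_c$, this gives (7) with $\sigma=0$. Otherwise every type has a partner with $d\ne0$, and (21) forces $d(g_1-g_2)>0$. The line then has a finite slope $\sigma=d/(g_1-g_2)>0$. The determinant condition for (21) is $1-3\beta_1\ge\sigma g_1^2$. This proves Theorem 8. ∎

**Corollary 9.** For a common $\Delta_c$, condition (7) implies $\beta_c\le1/3$, and the converse follows with $\sigma=0$.

Now suppose that $\Delta_1=t\Delta_2$ with $t>1$, and put $x=1+\beta_1$. By (7) and $\beta_2\ge0$, we have $0<g_1-g_2\le(x-t)/\Delta_1$. In particular $t<x\le4/3$. The inequality $\sigma g_1^2\le4-3x$ then gives $x^2(1-1/t)\le(4-3x)(x-t)$, that is,

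$$
(4-1/t)x^2-(4+3t)x+4t\le0.
$$

The discriminant $9t^2-40t+32$ must be nonnegative. As $t<4/3$, this means $t\le(20-4\sqrt7)/9$. ∎

### F. Proofs for Sections V and VI

**Proposition 11.** At equilibrium all frequencies equal some $\omega^*$, and

$$
Q_{e,j}p_j^G=-\omega^*,\qquad p_j^U=D_j\omega^*,\qquad Q_{h,j}h_j^G=-y^*.
$$

Summing the bus equations and using $h^*=q_0^*\Delta$ gives the two constraints. In Mode 2 take the multipliers $-\omega^*$ and $-my^*/C_o$. The displayed relations are then the stationarity conditions for $p^G,p^U,h^G$, and stationarity in $p^P$ is $\omega^*=my^*$. In Mode 1, stationarity in $p^P$ is $p^P=a\omega^*$, and the heat sources again have equal marginal costs. The problems are convex, so these conditions are sufficient. ∎

**Corollary 12.** Use the given storage functions in $U_e$ and $U_h$. The argument of Part B gives Lyapunov stability and, for nearby solutions, $\tilde\omega,x_0,A\to0$. Each source then has a convergent input and stays in a compact subset of its domain of attraction. These two properties imply that its state converges [13]. The rest of Part B is unchanged. ∎

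**Proposition 13.** In Mode 1 the electrical subsystem is autonomous. Part B applied to $U_e$ gives its convergence, part (iii), and $\tilde p^P\in L^2$.

By (8), the plant and the heat sources form an exponentially stable linear system with output $x_0$, transfer function $\Phi$ and input

$$
f=C_o\tilde p^P-q_0x_0+q_0\chi.
$$

Choose $\gamma'>\gamma$ with $\Lambda q_0^*(1+\gamma')\|\Phi\|_\infty<1$. Let $\|\cdot\|$ be the $L^2$ norm on any interval $[0,t]$ of existence. Integrating (15) gives $\|q_0\chi\|\le\Lambda q_0^*\gamma'\|x_0\|+\text{const}$. Therefore

$$
\|x_0\|\le\Lambda q_0^*(1+\gamma')\|\Phi\|_\infty\|x_0\|+\text{const},
$$

with a constant independent of $t$.

So $x_0$ and $f$ are square integrable. The linear state is bounded, and so is $S_n$ by (15). The solution therefore exists for all time, and the linear state converges. Also $A$ is integrable by (15), so $A\to0$. The cell temperatures are treated as in Part B.

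For the first-order sources, $\Phi(s)=(1+s)/(V_0s^2+V_0s+\bar k)$. At $s=i\omega$ the squared modulus of the denominator is at least $\bar k^2+(V_0^2-2\bar kV_0)\omega^2$. Hence $\|\Phi\|_\infty=1/\bar k$ when $V_0\ge(1+\sqrt2)\bar k$. ∎
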